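# On the Definiteness of the Tanimoto and Biotope Transformations Beyond Exponent One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gardner, Duncan, Kanno, and Selmic proved that the Tanimoto transformation preserves positive definite kernels, and hence that the biotope (Steinhaus) transform preserves metrics of negative type. We place their theorem at $p=n=1$ in a family of transformations with an exponent $p$ and a nesting depth $n$, and characterize the members that preserve definiteness. Every depth $n\ge0$ does so if and only if $1\le p\le3$. For larger $p$ there is a critical depth, which we determine up to an additive $o(1)$ as $p\to\infty$. It follows that the unmodified biotope transform preserves $p$-negative type for all $1\le p\le 3$. In particular, it maps Euclidean metrics to Euclidean metrics. We also show that a transformed kernel of positive admissible depth is strictly positive definite exactly when the input separates points, and we give a sharp bound on its least eigenvalue.

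## I. Introduction

How much Hilbert space structure survives when a kernel or a distance is normalized in the manner of the Jaccard index? For a kernel $K$, this normalization is the Tanimoto transformation

$$\mathrm T[K](x,y)=\frac{K(x,y)}{K(x,x)+K(y,y)-K(x,y)}.\tag{1}$$

For a metric $d$ with base point $o$, it is the biotope transform

$$\mathrm S[d](x,y)=\frac{2d(x,y)}{d(x,o)+d(y,o)+d(x,y)}.\tag{2}$$

Gower [1] showed that the Jaccard index is positive definite (PD), and Gower and Legendre [2] treated a one-parameter family of binary coefficients containing it. Ralaivola et al. [3] used the index as a kernel for molecules, and Bouchard et al. [4] proved it strictly PD. Versions for general inner products appear in Pavoine and Ricotta [5]. The transform (2) preserves both metrics and $\ell_1$-embeddability [6].

The closest earlier work is that of Gardner et al. [7], who were motivated by the earth mover's distance (EMD). Their main theorem states that (1) is PD whenever $K$ is, and they deduce that (2) preserves negative type. Tripp et al. [8] later proved definiteness for the dot product by a power series and used it to construct random features.

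In metric terms, these results concern the first power of (2). Many metrics have $p$-negative type for some $p>1$, which is a stronger property. The case $p=2$ is isometric embeddability in Hilbert space, and it is what Gaussian kernels require. For a Euclidean metric $d$, the result of [7] embeds $\sqrt{\mathrm S[d]}$ but not $\mathrm S[d]$ itself. We know of no earlier preservation theorem for any $p>1$.

### A. Our Contributions

- Theorem 1 extends the main theorem of [7] to the exponents $1\le p\le3$ at every depth $n\geq0$, and both endpoints are sharp. For $p>3$ the least admissible depth is positive, is at most $\log_2p$, and equals $\log_2(p/\tau_*)+o(1)$ for a constant $\tau_*$ that we characterize.
- Theorem 2 strengthens the conclusion for (1) itself. Strict definiteness, obtained in [7] for strictly PD inputs, needs only distinct feature vectors. The theorem also gives an optimal eigenvalue bound.
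- Corollary 1 shows that (2) turns $p$-negative type into strict $p$-negative type for $1\le p\le3$. In Section IV we deduce the exact negative type of the biotope transforms of $L_p$ and of the $p$-Wasserstein metric on the line, for $1\le p\le2$.

## II. Preliminaries

We first fix terminology and collect the standard facts used in the proofs.

### A. Kernels

A symmetric kernel $K:X\times X\to\mathbb R$ is *PD* if $\sum_{i,j}c_ic_jK(x_i,x_j)\ge0$ for all distinct $x_1,\dots,x_N$ and real $c_1,\dots,c_N$. It is *conditionally negative definite* (CND) if this sum is nonpositive whenever $\sum_i c_i=0$. Either property is *strict* if equality forces $c=0$. We use the same terms for matrices, so a PD matrix may be singular. A PD kernel *separates points* if $K(x,x)+K(y,y)-2K(x,y)>0$ for $x\ne y$.

Kernels of the form $f(x)+f(y)$ are CND, as are negatives of PD kernels. The following facts can be found in [9, Ch. 3] and [10, Sec. 7.5].

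**Lemma 1.**

(a) *Pointwise products of PD kernels are PD. The product of a strictly PD kernel and a PD kernel with positive diagonal is strictly PD.*

(b) *If $D$ is CND and $D(o,o)=0$, then $D(x,o)+D(y,o)-D(x,y)$ is PD.*

(c) *If $D\ge0$ is CND, then so is $D^\gamma$ for $0<\gamma\le1$.*

(d) *If $D>0$ is CND, then $D^{-\gamma}$ is PD for $\gamma\ge0$.*

Parts (c) and (d) do not require a zero diagonal.

An even function $f$ on $\mathbb R$ is called PD if the kernel $f(t-t')$ is PD. By Bochner's theorem, a continuous, integrable, even $f$ is PD if and only if $\hat f(\omega)=\int_{\mathbb R}f(t)\cos\omega t\,dt$ is nonnegative. In that case $\hat f$ is integrable.

### B. Metrics

A *semimetric* satisfies the axioms of a metric except possibly the triangle inequality. It has *(strict) $p$-negative type* if $d^p$ is (strictly) CND; see [11]. By Lemma 1(c), $p$-negative type implies $r$-negative type for $0<r<p$. Schoenberg [12] proved that $d$ has 2-negative type if and only if it embeds isometrically in a Hilbert space. We then call $d$ *Euclidean*.

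## III. A Family of Definite-Preserving Transformations

Let $p>0$ and $n\in\mathbb R$. Throughout the paper, $\theta=2^{-n}$. Define

$$\Phi(A,B,s)=1-\frac{s}{\left[\theta(A^{1/p}+B^{1/p})+(1-\theta)s^{1/p}\right]^p}\tag{3}$$

and, for a PD kernel $K$,

$$\mathrm T_p^{(n)}[K](x,y)=\Phi\big(K(x,x),\,K(y,y),\,K(x,x)+K(y,y)-2K(x,y)\big).$$

The value is taken to be 1 when $K(x,x)=K(y,y)=0$. We say that $\mathrm T_p^{(n)}$ *preserves definiteness* if, for every PD kernel $K$, the bracket in (3) is positive at all remaining pairs and $\mathrm T_p^{(n)}[K]$ is PD. The bracket is automatically positive when $n\ge0$.

For $p=1$ we obtain

$$\mathrm T_1^{(n)}[K](x,y)=\frac{K(x,y)}{2^{n-1}[K(x,x)+K(y,y)]-(2^n-1)K(x,y)}.$$

This is the closed form found in [7] for the $n$-fold nesting of (1), and for that reason we call $n$ the *depth*. In particular, $\mathrm T_1^{(1)}=\mathrm T$.

The role of $p$ is clearest for metrics. For $n\ge0$ put

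$$\mathrm S^{(n)}[d](x,y)=\frac{d(x,y)}{\theta\,[d(x,o)+d(y,o)]+(1-\theta)\,d(x,y)},$$

with value 0 at $(o,o)$, so that $\mathrm S^{(1)}=\mathrm S$. If $d$ has $p$-negative type, then $K(x,y)=\frac12[d(x,o)^p+d(y,o)^p-d(x,y)^p]$ is PD, and

$$\big(\mathrm S^{(n)}[d]\big)^p=1-\mathrm T_p^{(n)}[K].\tag{4}$$

To state the main result, let

$$Q_\tau(t)=1-\exp(-\tau e^{-|t|}),\qquad \tau_*=\sup\{\tau>0: Q_\tau\text{ is PD}\}.$$

**Theorem 1.** *There is a function $n_*:[1,\infty)\to[0,\infty)$ such that $\mathrm T_p^{(n)}$ preserves definiteness if and only if $p\ge1$ and $n\ge n_*(p)$. It has the following properties.*

1. *$n_*(p)=0$ for $1\le p\le3$.*
2. *$\max\{0,\log_2(p/11)\}<n_*(p)\le\log_2p$ for $p>3$.*
3. *$n_*(p)=\log_2(p/\tau_*)+o(1)$ as $p\to\infty$, and $1\le\tau_*<6$.*

The proof in [7] writes (1) as $K$ times the reciprocal of a CND kernel. For $p>1$ there is no factor $K$ to extract, because orthogonal vectors receive positive similarity. We instead apply that idea, together with a geometric series like the one in [8], to the derivative of $\Phi$. This reduces the problem to mutually orthogonal vectors.

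**Lemma 2.** *Let $p\ge1$ and $0<\theta\le1$. Let $[K_{ij}]$ be a PD matrix, and let $A_i>0$ satisfy $A_i\ge K_{ii}$. Then the matrix*

$$E_{ij}=\Phi(A_i,A_j,A_i+A_j-2K_{ij})-\Phi(A_i,A_j,A_i+A_j)$$

*is PD. It is strictly PD if $\theta<1$, $A_i=K_{ii}$ for all $i$, and $K$ separates points.*

*Proof.* Put $a_i=A_i^{1/p}$ and, for $0\le r\le1$,

$$d_{ij}(r)=(A_i+A_j-2rK_{ij})^{1/p}.$$

Adjoin an index 0 with $A_0=0$ and $K_{0j}=K_{j0}=0$. The matrix $[A_i+A_j-2rK_{ij}]$ is nonnegative and CND, so $d(r)$ is CND by Lemma 1(c). Since $d_{i0}=a_i$ and $d_{00}=0$, Lemma 1(b) shows that $[a_i+a_j-d_{ij}]$ is PD.

Now discard the index 0. By Lemma 1(a) and (d),

$$k_{ij}=\frac{a_i+a_j-d_{ij}}{a_i+a_j}$$

is PD. Its diagonal entries are at most 1, so $|k_{ij}|\le1$. The matrix

$$M_{ij}=\theta(a_i+a_j)+(1-\theta)d_{ij}=(a_i+a_j)\big(1-(1-\theta)k_{ij}\big)$$

has positive entries and is CND.

The function $\Phi$ is continuously differentiable in $s\ge0$. At $(A_i,A_j,d_{ij}^p)$, the value of $-\partial\Phi/\partial s$ is

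$$G_{ij}(r)=\frac{\theta(a_i+a_j)}{M_{ij}^{p+1}}=\frac{\theta\,M_{ij}^{1-p}}{a_i+a_j}\sum_{m=0}^\infty(m+1)(1-\theta)^mk_{ij}^m.\tag{5}$$

The factor in front of the series is PD by Lemma 1(a) and (d), and it has positive diagonal. The series is also PD. Hence $G(r)$ is PD, and so is

$$E_{ij}=\int_0^12K_{ij}G_{ij}(r)\,dr.$$

Under the additional hypotheses, at $r=1$ we have $k_{ii}=1$ and $-1\le k_{ij}<1$ for $i\ne j$. Thus $[k_{ij}^{2m}+k_{ij}^{2m+1}]\to2I$, and this matrix is strictly PD for large $m$. All coefficients of the series in (5) are positive, so the series is strictly PD. By Lemma 1(a), the integrand is strictly PD at $r=1$. It is continuous in $r$, so $E$ is strictly PD. ∎

The term subtracted in Lemma 2 depends only on $A_i/A_j$. With $t_i=\frac1p\log A_i$,

$$\Phi(A_i,A_j,A_i+A_j)=P_{p,\theta}(t_i-t_j),\tag{6}$$

where

$$P_{p,\theta}(t)=1-(1+\theta w(t))^{-p},\qquad w(t)=\frac{1+e^{-t}}{(1+e^{-pt})^{1/p}}-1.$$

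Both functions are even. For $p\ge1$ they satisfy

$$0\le w(t)\le e^{-|t|},\qquad 0\le P_{p,\theta}(t)\le p\theta e^{-|t|}.\tag{7}$$

The preservation problem is therefore decided by the sign of one Fourier transform, as we show next.

**Proposition 1.** *For $p\ge1$ and $n\ge0$, the following are equivalent.*

(a) *$\mathrm T_p^{(n)}$ preserves definiteness.*

(b) *$\mathrm S^{(n)}[d]$ has $p$-negative type for every metric $d$ of $p$-negative type and every base point.*

(c) *The function $P=P_{p,\theta}$ is PD.*

*Proof.* Assume (c). On the points with $K(x,x)>0$, the kernel $\mathrm T_p^{(n)}[K]$ is PD by (6) and Lemma 2 with $A_i=K_{ii}$. The points with $K(x,x)=0$ contribute a block of ones, and the entries between the two groups vanish. This proves (a). Equation (4) shows that (a) implies (b).

Assume (b), and fix $t_1,\dots,t_N$ and $c_1,\dots,c_N$ with $\sum_i c_i=0$. In $\ell_p$, take $o=0$ and the points $e^{t_i}\mathbf e_{i,l}$ for $1\le l\le L$, where the $\mathbf e_{i,l}$ are distinct coordinate vectors. This metric space has $p$-negative type, because the $p$-th powers of its distances are the squared $\ell_2$ distances among $0$ and the vectors $e^{pt_i/2}\mathbf e_{i,l}$.

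Give the point $(i,l)$ the weight $c_i/L$. By (b), (4), and (6),

$$\sum_{i,j}c_ic_j\big(1-P(t_i-t_j)\big)-\frac{1-P(0)}{L}\sum_ic_i^2\le0.$$

Letting $L\to\infty$ gives $\sum_{i,j}c_ic_jP(t_i-t_j)\ge0$.

For arbitrary $c_i$, apply this inequality to the weights $c_i$ at $t_i$ together with $-c_i$ at $t_i+u$, and let $u\to\infty$. The cross terms tend to zero by (7), which proves (c). ∎

For $p\ge1$, let $\Theta_p$ be the set of $\theta\in(0,1]$ for which $P_{p,\theta}$ is PD. The next three propositions describe this set.

**Proposition 2.** *The set $\Theta_p$ is closed in $(0,1]$. If $\theta\in\Theta_p$ and $0<b<1$, then $b\theta\in\Theta_p$.*

*Proof.* Pointwise limits of PD functions are PD, so $\Theta_p$ is closed. Let $P=P_{p,\theta}$ be PD, and put $g(s)=s\,[b+(1-b)s^{1/p}]^{-p}$. Then $g(1)=1$ and $P_{p,b\theta}=1-g(1-P)$. Consequently,

$$P_{p,b\theta}=\int_0^1P\,g'(1-rP)\,dr=\int_0^1\frac{bP}{\left[b+(1-b)(1-rP)^{1/p}\right]^{p+1}}\,dr.$$

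The kernel $1-rP(t-t')$ is positive and CND. Each integrand is therefore PD by Lemma 1(a), (c), and (d). ∎

**Proposition 3.** *For $p\ge1$, we have $1\in\Theta_p$ if and only if $p\le3$.*

The same range occurs in the theorem of Bhatia and Sano [13] that the matrices $[(a_i^p+a_j^p)/(a_i+a_j)]$ are CND; see also [14]. Our denominator is $(a_i+a_j)^p$, and we use the Fourier method of Bhatia and Parthasarathy [15].

*Proof.* With $U(t)=(1+e^{-t})^{-p}$ we have $P_{p,1}(t)=1-U(t)-U(-t)$. For $\omega>0$, integration by parts and the substitution $v=e^{-t}$ give

$$\hat P_{p,1}(\omega)=\frac2\omega\,\mathrm{Im}\int_{\mathbb R}U'(t)e^{i\omega t}dt=\frac2\omega\,\mathrm{Im}\int_0^\infty\frac{p\,v^{-i\omega}\,dv}{(1+v)^{p+1}}=\frac{2\,\mathrm{Im}\,[\Gamma(1-i\omega)\Gamma(p+i\omega)]}{\omega\,\Gamma(p)}.$$

The product of gamma functions is nonzero. By the series for $\Gamma'/\Gamma$, it has argument

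$$\varphi_p(\omega)=\int_1^p\mathrm{Im}\,\frac{\Gamma'}{\Gamma}(u+i\omega)\,du=\int_1^p\sum_{m=0}^\infty\frac{\omega}{(u+m)^2+\omega^2}\,du.$$

This is increasing in $p$. Since $\Gamma(3+i\omega)=(2+i\omega)(1+i\omega)\Gamma(1+i\omega)$, for $1\le p\le3$ we get

$$0\le\varphi_p(\omega)\le\varphi_3(\omega)=\arctan\omega+\arctan(\omega/2)<\pi.$$

Thus $\hat P_{p,1}\ge0$ in this range.

Now let $p>3$. Comparison with an integral shows that the series tends to $\pi/2$ as $\omega\to\infty$, uniformly for $u\in[1,p]$. The continuous function $\varphi_p$ therefore has limits $0$ at zero and $(p-1)\pi/2>\pi$ at infinity. It takes a value in $(\pi,2\pi)$, and there $\hat P_{p,1}<0$. ∎

**Proposition 4.** *For $p>3$ we have $1/p\in\Theta_p\subset(0,11/p)$. For $p\ge14$ we have $1/2\notin\Theta_p$. Moreover, $p\max\Theta_p\to\tau_*$ as $p\to\infty$, and $1\le\tau_*<6$.*

The proof uses a contour integral and is given in Appendix A.

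*Proof of Theorem 1.* For $p\ge1$, Propositions 2–4 show that $\Theta_p=(0,\theta_p]$ for some $\theta_p\in(0,1]$. Put $n_*(p)=-\log_2\theta_p$. Properties 1–3 follow from Propositions 3 and 4, and Proposition 1 settles all pairs with $p\ge1$ and $n\ge0$.

It remains to exclude the other pairs. Write

$$f(s)=1-\Phi(1,1,s)=\frac{s}{[2\theta+(1-\theta)s^{1/p}]^p}.\tag{8}$$

Suppose $p<1$ and $n\ge0$. Then $2<2^{1/p}$, so $f(2)>1$. The transform of the $N\times N$ identity matrix has unit diagonal and constant negative off-diagonal entries $1-f(2)$. It is not PD for large $N$.

Suppose $n<0$. Near $s=0$ the bracket in (8) is positive and strictly decreasing, so $f(2\varepsilon)>2f(\varepsilon)$ for small $\varepsilon>0$. Let $K$ be the Gram matrix of the four unit vectors $(\pm\sqrt\varepsilon/2,\pm\sqrt\varepsilon/2,\sqrt{1-\varepsilon/2})$. With signs alternating around this square, the quadratic form of $\mathrm T_p^{(n)}[K]$ equals $8f(\varepsilon)-4f(2\varepsilon)<0$. ∎

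We turn to strict definiteness.

**Theorem 2.** *Let $p\ge1$, $n\ge n_*(p)$, and $n>0$, and let $K$ be PD.*

(a) *$\mathrm T_p^{(n)}[K]$ is strictly PD if and only if $K$ separates points.*

(b) *Suppose $K$ is an $N\times N$ matrix with positive diagonal, and let $\lambda$ be the least eigenvalue of $[K_{ij}/\sqrt{K_{ii}K_{jj}}]$. Then*

$$\lambda_{\min}\big(\mathrm T_p^{(n)}[K]\big)\ge\frac{2\lambda}{[2\theta+(1-\theta)(2\lambda)^{1/p}]^p}.$$

*Equality is attained for every $N\ge2$ and $\lambda\in[0,1]$. For the transformation (1), the bound is $2\lambda/(1+\lambda)$.*

*Proof.* (a) If $K$ separates points, then $K(x,x)=0$ for at most one $x$, and that point contributes a $1\times1$ block equal to 1. On the other points, the transformed matrix is the sum of the PD matrix (6) and the strictly PD matrix $E$ of Lemma 2. Conversely, two points that $K$ does not separate give a $2\times2$ block of ones.

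(b) The matrix $K'=K-\lambda\,\mathrm{diag}(K)$ is PD. Lemma 2, applied to $K'$ with $A_i=K_{ii}$, together with (6) shows that $[\Phi(A_i,A_j,A_i+A_j-2K'_{ij})]$ is PD. This matrix agrees with $\mathrm T_p^{(n)}[K]$ off the diagonal and has diagonal entries $1-f(2\lambda)$. It thus equals $\mathrm T_p^{(n)}[K]-f(2\lambda)I$, which proves the bound.

If $K=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^\top$, the transformed matrix is $f(2\lambda)I+(1-f(2\lambda))\mathbf 1\mathbf 1^\top$. Since $f(2\lambda)\le1$, equality holds. ∎

Part (a) covers singular inputs. It applies to the dot product on $\mathbb R^m$, and for the intersection kernel it recovers the theorem of Bouchard et al. [4].

**Corollary 1.** *Let $p>0$ and $n>0$. Then $\mathrm S^{(n)}$ preserves the $p$-negative type of all pointed metric spaces if and only if $p\ge1$ and $n\ge n_*(p)$. In that case every image has strict $p$-negative type.*

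*In particular, the biotope transform preserves $p$-negative type for $1\le p\le3$, and does not for $p<1$ or $p\ge14$. The biotope transform of a Euclidean metric is Euclidean.*

*Proof.* For $p\ge1$, combine Theorem 1 with Propositions 1 and 4. The kernel $K$ in (4) separates points, so strictness follows from Theorem 2(a). Appendix B gives a metric counterexample for every $p<1$. ∎

## IV. Normalized Earth Mover's Distance

Let $1\le p\le2$. For probability distributions $\mu,\nu$ on $\mathbb R$ with finite $p$-th moments and quantile functions $q_\mu,q_\nu$, EMD with ground cost $|a-b|^p$ equals

$$W_p(\mu,\nu)^p=\int_0^1|q_\mu(s)-q_\nu(s)|^p\,ds.$$

The cost $|a-b|^p$ is CND by Lemma 1(c). Hence both $W_p$ and the metric of $L_p[0,1]$ have $p$-negative type (compare [7, App. B]). The biotope transform retains this exponent exactly.

**Proposition 5.** *Let $1\le p\le2$, let $d$ be $W_p$ or the metric of $L_p[0,1]$, and fix any base point. For $r>0$, the metric $\mathrm S[d]$ has $r$-negative type if and only if $r\le p$. The kernel $\exp(-u\,\mathrm S[d]^p)$ is strictly PD for every $u>0$.*

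*Proof.* The case $r\le p$ follows from Corollary 1 and Lemma 1(c). By (4), the stated kernel equals $e^{-u}\sum_{m\ge0}u^m(\mathrm T_p^{(1)}[K])^m/m!$. Every term is PD, and the term $m=1$ is strictly PD by Theorem 2.

Both spaces contain an isometric copy of an open subset of $\ell_p^2$. For $W_p$, take the distributions $\frac12(\delta_a+\delta_b)$ with $a<b$. We can therefore find quadrilaterals with sides $\varepsilon$ and diagonals $2^{1/p}\varepsilon$ that shrink to a point $x\ne o$. With alternating signs, the quadratic form of $\mathrm S[d]^r$ on such a quadrilateral is

$$\big(\varepsilon/d(x,o)\big)^r\big(4\cdot2^{r/p}-8+o(1)\big).$$

For $r>p$ this is positive when $\varepsilon$ is small. ∎

Thus the normalized metric $\mathrm S[W_2]$ admits a strictly PD Gaussian kernel at every bandwidth. The same argument applies to the sliced 2-Wasserstein metric, which is Euclidean [16].

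## V. Conclusion

The definiteness of the Tanimoto transformation is one endpoint of a range of exponents. All nonnegative depths preserve definiteness precisely for $1\le p\le3$, and for large $p$ the necessary and sufficient depth is $\log_2(p/\tau_*)+o(1)$. The obstruction for $p>3$ is always witnessed by mutually orthogonal vectors.

Two numerical questions remain. We have no closed form for $\tau_*$. For the single depth $n=1$ and $3<p<14$, Proposition 1 reduces preservation to the inequality $\hat P_{p,1/2}\ge0$, but we have not determined which of these exponents satisfy it. It would also be interesting to know whether (2) preserves isometric embeddability in $L_p$ for $1<p<2$, as it does for $p=1$ [6] and, by Corollary 1, for $p=2$.

## Appendix A. Nested Transformations with Large Exponents

This appendix proves Proposition 4. Let $p>3$ and $P=P_{p,\theta}$.

**Step 1: necessary conditions.** If an even function $1-R$ is PD, the weights $1,-2,1$ at the points $0,\log2,\log4$ give

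$$3R(0)+R(\log4)\le4R(\log2).\tag{9}$$

Take $R=(1+\theta w)^{-p}$. Since $R(0)>0$ and $w(\log4)\le1/4$, every $\theta\in\Theta_p$ satisfies

$$\left(\frac{1+\theta w(\log2)}{1+\theta/4}\right)^p\le4.\tag{10}$$

We have $w(\log2)=\frac32(1+2^{-p})^{-1/p}-1\ge3^{1/3}-1>0.44$. The logarithm of the ratio in (10) is thus at least $0.19\,\theta/1.44$, and so $p\theta\le(1.44/0.19)\log4<11$.

If $p\ge14$, then $w(\log2)>0.49$. Since $(1.245/1.125)^{14}>4$, inequality (10) fails for $\theta=1/2$.

For $R=1-Q_\tau$ and $z=e^{-\tau/4}$, inequality (9) becomes $(z-1)(3z^2+3z-1)\le0$. This forces $z>1/4$, so $\tau_*\le4\log4<6$.

**Step 2: a contour inequality.** Let $0<\theta<1$ and $h=2\pi/p<2\pi/3$. On the half-strip $\Omega=\{z:\mathrm{Re}\,z\ge0,\ 0\le\mathrm{Im}\,z\le h\}$ define, using principal powers,

$$\xi(z)=(1+e^{-pz})^{-1/p},\qquad H(z)=(1+e^{-z})\,\xi(z),\qquad Z(z)=1-\theta+\theta H(z).$$

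The only singular point in $\Omega$ is $z=ih/2$, where $|H|\to\infty$. Elsewhere $|\arg(1+e^{-z})|\le h/2$ and $|\arg\xi|\le h/4$. Hence $|\arg H|<\pi/2$ and $\mathrm{Re}\,Z\ge1-\theta$.

It follows that $P(z)=1-Z(z)^{-p}$ extends $P$ holomorphically to the interior of $\Omega$. With $P(ih/2)=1$, the extension is continuous on $\Omega$, and it is $O(e^{-\mathrm{Re}\,z})$ at infinity. Put $V=\mathrm{Im}\,Z^{-p}=-\mathrm{Im}\,P$.

We claim that $V(iy)\ge0$ for $0\le y\le h$. The factor $1+e^{-iy}$ has argument $-y/2$.

- If $y<h/2$, then $\arg\xi(iy)=y/2$. So $H(iy)>0$ and $V(iy)=0$.
- If $y>h/2$, then $\arg(1+e^{-ipy})=\pi-py/2$, so $\arg H(iy)=-\pi/p$. Hence $-\pi/p<\arg Z(iy)<0$ and $V(iy)>0$.

For $\omega>0$, apply Cauchy's theorem to $P(z)\sin(\omega(z-ih))$ on $\Omega$ and take imaginary parts. With $v(t)=V(t+ih)$, the result is

$$\tfrac12\sinh(\omega h)\,\hat P(\omega)=\int_0^hV(iy)\sinh(\omega(h-y))\,dy+\int_0^\infty v(t)\sin\omega t\,dt.$$

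We drop the first integral, which is nonnegative, and integrate the second by parts:

$$\tfrac12\,\omega\sinh(\omega h)\,\hat P(\omega)\ge\int_0^\infty(-v'(t))(1-\cos\omega t)\,dt.\tag{11}$$

**Step 3: the value $\theta=1/p$.** For $t>0$, write $\xi=\xi(t)$ and $\eta=e^{-t}\xi$. Then

$$0<\eta\le\xi\le1,\qquad \xi'=\xi\eta^p,\qquad\eta'=-\eta\xi^p,$$

and $Z(t+ih)=1-\theta+\theta\xi+\theta\eta e^{-ih}$. The argument of this number is $-\alpha$, where

$$\alpha=\arg(1+\kappa e^{ih}),\qquad\kappa=\frac{\theta\eta}{1-\theta+\theta\xi}\le\theta.$$

For $|\zeta|=\kappa<1$ we have $\mathrm{Re}\,\frac{\zeta}{1+\zeta}\le\frac\kappa{1+\kappa}$. Therefore

$$0\le\alpha=\int_0^h\mathrm{Re}\,\frac{\kappa e^{iy}}{1+\kappa e^{iy}}\,dy\le\frac{\theta h}{1+\theta}.\tag{12}$$

Put $\chi=(p+1)\alpha$. Differentiating $Z(t+ih)^{-p}$ gives

$$-v'(t)=p\theta\,\eta\,\xi^p\,|Z(t+ih)|^{-p-1}\left[e^{-(p-1)t}\sin\chi+\sin(h-\chi)\right].\tag{13}$$

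If $\theta=1/p$, then (12) yields $0\le\chi\le h<\pi$, so $-v'\ge0$. By (11), $\hat P\ge0$. Thus $1/p\in\Theta_p$.

**Step 4: the limit.** Let $\theta_p=\max\Theta_p$. Steps 1 and 3 give $1\le p\theta_p<11$. If $p\theta_p\to\tau$ along a sequence $p\to\infty$, then $P_{p,\theta_p}\to Q_\tau$ pointwise, so $Q_\tau$ is PD. Hence $\tau_*\ge1$ and $\limsup p\theta_p\le\tau_*$.

Conversely, fix $0<\tau<\tau_*$. We show that $\tau/p\in\Theta_p$ for all large $p$.

Choose $\tau'>\tau$ with $Q_{\tau'}$ PD. The binomial series gives

$$Q_\tau=1-(1-Q_{\tau'})^{\tau/\tau'}=\sum_{m\ge1}b_mQ_{\tau'}^m,\qquad b_m>0,$$

with convergence in $L^1$. The function $\hat Q_{\tau'}$ is nonnegative and integrable, and it is positive on some interval $(-\varepsilon,\varepsilon)$. The Fourier transform of $Q_{\tau'}^m$ is a positive multiple of the $m$-fold convolution of $\hat Q_{\tau'}$, so it is nonnegative everywhere and positive on $(-m\varepsilon,m\varepsilon)$. Thus $\hat Q_\tau>0$ everywhere.

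Two integrations by parts give

$$\tfrac12\omega^2\hat Q_\tau(\omega)=\int_0^\infty Q_\tau''(t)(1-\cos\omega t)\,dt.\tag{14}$$

By the Riemann–Lebesgue lemma, the right side tends to $\tau e^{-\tau}>0$ as $\omega\to\infty$. It is continuous and positive for $\omega\ge1$, so it has a positive lower bound there.

Set $\theta=\tau/p$, fix $t>0$, and let $p\to\infty$. Then

$$\xi^p\to1,\quad\eta\to e^{-t},\quad\chi/h\to\tau e^{-t},\quad|Z(t+ih)|^{-p-1}\to\exp(-\tau e^{-t}).$$

By (13),

$$-v'(t)/h\to\tau e^{-t}(1-\tau e^{-t})\exp(-\tau e^{-t})=Q_\tau''(t).$$

Also, (12) gives $\chi\le2\tau h$, so

$$|v'(t)|/h\le\tau(1+4\tau)(1-\tau/p)^{-p-1}e^{-t}.$$

By dominated convergence, $-v'/h\to Q_\tau''$ in $L^1(0,\infty)$. The right side of (11), divided by $h$, therefore converges to (14) uniformly in $\omega$. For all large $p$, it follows that $\hat P(\omega)>0$ for every $\omega\ge1$.

Finally, (7) gives $P_{p,\tau/p}\to Q_\tau$ in $L^1(\mathbb R)$, so $\hat P\to\hat Q_\tau$ uniformly. For large $p$, then, $\hat P>0$ on $[0,1]$ as well. Hence $\tau/p\in\Theta_p$, and $\liminf p\theta_p\ge\tau_*$. ∎

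## Appendix B. Metrics with Exponents Below One

Let $0<p<1$ and $0<\theta<1$, and put $\gamma=1/p>1$. The function (8) satisfies $f'(s)=g(s^\gamma)$, where $g(u)=2\theta[2\theta+(1-\theta)u]^{-p-1}$. Since $g'(0)<0$,

$$f'''(s)=\gamma s^{\gamma-2}\left[(\gamma-1)g'(s^\gamma)+\gamma s^\gamma g''(s^\gamma)\right]<0$$

on some interval $(0,s_0)$ with $s_0<1$. Choose $\delta,\varepsilon>0$ with $\delta+3\varepsilon<\min\{s_0,2^p\delta\}$.

For $u\in\{0,1\}^3$ and $1\le l\le L$, consider the unit vectors

$$z_{u,l}=\left(\sqrt{\delta/2}\;\mathbf e_{u,l},\ \sqrt\varepsilon\,(u-\tfrac12\mathbf 1),\ \sqrt{1-\delta/2-3\varepsilon/4}\right).$$

Distinct vectors have squared distance $\delta+\varepsilon\|u-u'\|_1$. On these vectors and $o=0$, put $d(x,y)=\|x-y\|_2^{2/p}$, so that $d^p$ is CND. Distances between distinct $z_{u,l}$ lie in $[\delta^\gamma,2\delta^\gamma]$ and are less than 1, while distances to $o$ equal 1. Hence $d$ is a metric.

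The weights $(-1)^{\|u\|_1}/L$ sum to zero. With these weights, the quadratic form of $(\mathrm S^{(n)}[d])^p$ is

$$8\big[f(\delta)-3f(\delta+\varepsilon)+3f(\delta+2\varepsilon)-f(\delta+3\varepsilon)\big]-8f(\delta)/L.$$

The bracket equals $-\varepsilon^3f'''(s)>0$ for some $s\in(\delta,\delta+3\varepsilon)$. For large $L$ the form is positive, so $\mathrm S^{(n)}[d]$ does not have $p$-negative type. ∎

## References

[1] J. C. Gower, "A general coefficient of similarity and some of its properties," *Biometrics*, vol. 27, 1971.

[2] J. C. Gower and P. Legendre, "Metric and Euclidean properties of dissimilarity coefficients," *J. Classification*, vol. 3, 1986.

[3] L. Ralaivola, S. J. Swamidass, H. Saigo, and P. Baldi, "Graph kernels for chemical informatics," *Neural Networks*, vol. 18, 2005.

[4] M. Bouchard, A.-L. Jousselme, and P.-E. Doré, "A proof for the positive definiteness of the Jaccard index matrix," *Int. J. Approx. Reasoning*, vol. 54, 2013.

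[5] S. Pavoine and C. Ricotta, "Functional and phylogenetic similarity among communities," *Methods Ecol. Evol.*, vol. 5, 2014.

[6] M. M. Deza and M. Laurent, *Geometry of Cuts and Metrics*. Springer, 1997.

[7] A. Gardner, C. A. Duncan, J. Kanno, and R. R. Selmic, "On the definiteness of earth mover's distance and its relation to set intersection," arXiv:1510.02833.

[8] A. Tripp, S. Bacallado, S. Singh, and J. M. Hernández-Lobato, "Tanimoto random features for scalable molecular machine learning," in *Proc. NeurIPS*, 2023, arXiv:2306.14809.

[9] C. Berg, J. P. R. Christensen, and P. Ressel, *Harmonic Analysis on Semigroups*. Springer, 1984.

[10] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge Univ. Press, 2013.

[11] H. Li and A. Weston, "Strict $p$-negative type of a metric space," arXiv:0901.0695.

[12] I. J. Schoenberg, "Metric spaces and positive definite functions," *Trans. Amer. Math. Soc.*, vol. 44, 1938.

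[13] R. Bhatia and T. Sano, "Loewner matrices and operator convexity," *Math. Ann.*, vol. 344, 2009.

[14] R. Bhatia and T. Jain, "Inertia of Kwong matrices," arXiv:2307.16007.

[15] R. Bhatia and K. R. Parthasarathy, "Positive definite functions and operator inequalities," *Bull. London Math. Soc.*, vol. 32, 2000.

[16] S. Kolouri, Y. Zou, and G. K. Rohde, "Sliced Wasserstein kernels for probability distributions," in *Proc. CVPR*, 2016.
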